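\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tri}[3]{\langle #1,#2\,|\,#3\rangle}
\newcommand{\ut}[3]{u_{\tri{#1}{#2}{#3}}}

\begin{document}

\title{FACES OF THE IMSET CONE AND RELATIONS AMONG ELEMENTARY IMSETS WITH ANY NUMBER OF TERMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kashimura, Sei, Takemura and Tanaka determined the face of the imset cone given by a semi-elementary imset, and described the relations among elementary imsets with two or three terms on one side. We prove the following results for every $k$ and any number of variables:
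i) the face of a structural imset of degree $k$ is a direct sum of faces, each involving at most $k+1$ variables,
ii) this face has dimension at most $2^k-1$ and at most $k2^{k-1}$ extreme rays, with equality exactly for $\ut{a}{B}{C}$, $|B|=k$,
iii) for $k\ge3$, the minimal relations with $k$ terms on the left that involve more than $k$ variables form an explicit family indexed by permutations,
and
iv) the elements of degree $k$ of a minimal Markov basis involve at most $k+1$ variables.
Combined with a known enumeration for four variables, iii) gives all minimal relations with $k=4$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Studen\'y's method of imsets \cite{studeny} encodes conditional independence statements on a finite set $N$ of variables by integer vectors. An identity between two positive combinations of elementary imsets shows that two lists of statements are equivalent. The lists closed under all such equivalences correspond to the faces of the imset cone. In this paper we study these identities and faces when the number of statements is given and $N$ is arbitrary.

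Much of what is known concerns small $N$. Hemmecke et al.\ \cite{hemmecke} studied the toric ideal of elementary imsets for $|N|\le5$, and Bruns et al.\ \cite{bruns} computed the Hilbert basis of the cone for $|N|=5$. More recent computations are in Boege, Bolt and Studen\'y \cite{boege} and Alkeswani \cite{alkeswani}. For arbitrary $N$, the closest results are those of Kashimura, Sei, Takemura and Tanaka \cite{kstt}. Their Theorem 5.1 gives the extreme rays and the dimension of the face of a semi-elementary imset. Their Theorems 6.2 and 6.3 concern $k$ by $m$ relations, which have $k$ terms on the left and $m$ on the right. For $k=2$ only the relation of the semi-graphoid axiom occurs. For $k=3$ a relation either contains that one or is a cyclic relation on four variables. The proofs go through the possible sizes of the conditioning sets.

We extend these theorems to every $k$. Call a relation \emph{minimal} if no proper subset of its left side is the left side of a relation. Our main result, Theorem \ref{thm:minimal}, lists the minimal relations that involve more than $k$ variables. They involve exactly $k+1$ variables, satisfy $m=k$, and have equal coefficients. For each $k$ only finitely many types of minimal left sides remain, and they form a fraction $O(1/|N|)$ of the total. There are none for $k\le3$, which recovers Theorems 6.2 and 6.3 of \cite{kstt}. For $k=4$ we obtain them from an enumeration in \cite{hemmecke}. For $k\ge5$ we do not list them.

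For all relations, minimal or not, we prove the sharp bound $m\le k(2^{k-1}-1)$. It comes from an extremal property of the semi-elementary imsets $\ut{a}{B}{C}$: among structural imsets of a given degree, they alone have the largest faces. The tool behind these results is a decomposition of faces, obtained from a graph attached to the imset.

The paper is arranged as follows. Section \ref{sec:basic} fixes the notation. In Section \ref{sec:faces} we decompose faces and bound their size. Section \ref{sec:trees} examines the imsets whose graph is a tree. In Section \ref{sec:minimal} we classify minimal relations, and Section \ref{sec:markov} gives consequences for Markov bases and for the Hilbert basis.

\section{Basic facts on imsets and their representations}
\label{sec:basic}

We write $AB$ for $A\cup B$ and $i$ for $\{i\}$. A function $u:\cP(N)\to\RR$ is identified with the polynomial $\sum_S u(S)t^S$, where $t^S=\prod_{i\in S}t_i$. Put $s_i=t_i-1$ and $s^S=\prod_{i\in S}s_i$. For disjoint $A,B,C$ with $A,B\ne\emptyset$, the \emph{semi-elementary imset} is
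\[
\ut{A}{B}{C}=t^{ABC}+t^C-t^{AC}-t^{BC}.
\]
The \emph{elementary imsets} are $\ut{a}{b}{C}=s^{ab}t^C$. We call $ab$ the \emph{edge}, $C$ the \emph{conditioning set} and $|C|$ the \emph{level} of this imset. The elementary imsets are the extreme rays of the \emph{imset cone} $\cK^*(N)$ \cite[Lemma 2.1]{kstt}. The integer points of the cone are the \emph{structural imsets}, and the sums of elementary imsets are the \emph{combinatorial imsets}.

The monomials $s^T$ form another basis of the multilinear polynomials. The coordinate of $u$ at $s^T$ is $c_T(u)=\sum_{S\supseteq T}u(S)$, and
\begin{equation}
\label{eq:cT}
c_T(s^et^C)=\begin{cases}1&\text{if } e\subseteq T\subseteq eC,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
These functionals are used in \cite[Section 5]{kstt}, and they underlie the characteristic imsets of Studen\'y, Hemmecke and Lindner \cite{shl}. The \emph{marginal} $u^T$ is obtained by setting $t_i=1$ for all $i\notin T$. Thus $u^T=\sum_{T'\subseteq T}c_{T'}(u)s^{T'}$. Taking a marginal preserves integrality. It sends $s^et^C$ to $s^et^{C\cap T}$ if $e\subseteq T$, and to $0$ otherwise.

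A \emph{representation} $Q$ of $u\in\cK^*(N)$ is an expression
\[
u=\sum_{|e|=2}s^eQ_e,\qquad Q_e=\sum_{C\subseteq N\setminus e}q_{e,C}\,t^C,\qquad q_{e,C}\ge0 .
\]
Its \emph{terms} are the imsets $s^et^C$ with $q_{e,C}>0$. The total coefficient on an edge $e$ is $c_e(u)$, and the total coefficient on level $\ell$ is $\sum_Su(S)\max(|S|-\ell-1,0)$. Both depend only on $u$. The \emph{degree} of $u$ is $\deg u=\sum_ec_e(u)$.

For $u\ne0$, the sets $\bigcup eC$ and $D=\bigcap C$, taken over the terms, also depend only on $u$. The first is the union of all $T$ with $c_T(u)>0$. The claim for the second follows by applying $t^S\mapsto t^{N\setminus S}$, which sends $s^et^C$ to $s^et^{N\setminus eC}$. We say that $u$ \emph{involves} the variables of $V=(\bigcup eC)\setminus D$. Then $u=t^Du^V$, and multiplication by $t^D$ is a bijection from the representations of $u^V$ over $V$ to those of $u$ over $N$. We call this multiplication \emph{lifting}.

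Let $F_u$ be the face of $\cK^*(N)$ with $u$ in its relative interior, and let $\cE_u$ be the set of elementary imsets in $F_u$. These are the imsets that are terms of some representation of $u$. By averaging, $u$ has a \emph{full} representation, in which all of them are terms. We will use the following result.

\begin{proposition}[Theorem 5.1 and Corollary 5.1 of \cite{kstt}]
\label{prop:semi}
The face of $\ut{A}{B}{C}$ has dimension $(2^{|A|}-1)(2^{|B|}-1)$, and its set of extreme rays is
\[
\cE_{\tri{A}{B}{C}}=\{\ut{a}{b}{\Gamma}\mid a\in A,\ b\in B,\ C\subseteq\Gamma\subseteq ABC\setminus ab\}.
\]
\end{proposition}

Following \cite{kstt}, a $k$ by $m$ \emph{relation} is an identity
\begin{equation}
\label{eq:relation}
\alpha_1u_1+\dots+\alpha_ku_k=\beta_1v_1+\dots+\beta_mv_m
\end{equation}
among $k+m$ distinct elementary imsets, with $k,m\ge1$ and positive real coefficients. We do not assume $k\le m$. The \emph{left side} is the set $U=\{u_1,\dots,u_k\}$. For $u=u_1+\dots+u_k$, the face $F_u$ contains each $u_i$, and hence each $v_j$. The variables involved in the relation are those involved in $u$. The simplest example is
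\begin{equation}
\label{eq:22}
\ut{a}{b_1}{D}+\ut{a}{b_2}{b_1D}=\ut{a}{b_2}{D}+\ut{a}{b_1}{b_2D}.
\end{equation}
A relation, or its left side $U$, is \emph{minimal} if no proper subset of $U$ is the left side of a relation. Lifting does not affect minimality.

The set $\cE_{\tri{a}{B}{D}}$ has a description by flows. We identify
\[
\ut{a}{b}{SD}=s_at^D(t^{Sb}-t^S),\qquad b\in B,\ S\subseteq B\setminus b,
\]
with the arc from $S$ to $Sb$ in the Hasse diagram of $\cP(B)$. An element of the face spanned by these imsets has the form $s_at^Dg$, with $g:\cP(B)\to\RR$. Its representations are the non-negative flows with net inflow $g(S)$ at each $S$.

Given a relation within $\cE_{\tri{a}{B}{D}}$, direct the arcs of its left side downward and those of its right side upward. The coefficients then form a circulation, which is a positive combination of directed cycles. Here cycles have no repeated vertices. Conversely, any cycle of the Hasse diagram, traversed in one direction, gives a relation with unit coefficients whose left side consists of the downward arcs. For these facts and for total unimodularity see Schrijver \cite{schrijver}.

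\section{Structure of faces of structural imsets}
\label{sec:faces}

Let $u\neq0$ be a structural imset. Its \emph{graph} $G_u$ has $c_e(u)$ copies of each edge $e$ and no isolated vertices, so it has $\deg u$ edges. Trees and forests are understood to have no multiple edges.

We call $u$ \emph{decomposable} if $u=u'+u''$ for non-zero structural imsets $u',u''$ such that $\cE_u=\cE_{u'}\cup\cE_{u''}$ and the linear spans of $\cE_{u'}$ and $\cE_{u''}$ meet only in $0$. In that case $F_u$ is the direct sum of $F_{u'}$ and $F_{u''}$. Every representation of $u$, and every relation within $\cE_u$, splits accordingly.

\begin{lemma}
\label{lem:split}
Suppose that $\cE_u$ is partitioned into non-empty sets $\cE',\cE''$ whose spans meet only in $0$, and that the component $u'$ of $u$ in the span of $\cE'$ is integral. Then $u$ is decomposable.
\end{lemma}

\begin{proof}
A full representation of $u$ splits into representations of $u'$ and $u''=u-u'$. Hence both are non-zero structural imsets in $F_u$, and $\cE'\subseteq\cE_{u'}\subseteq\cE_u$. In any representation of $u'$, the terms from $\cE''$ sum to the zero vector. Since that vector has degree $0$, there are no such terms. So $\cE_{u'}=\cE'$, and likewise $\cE_{u''}=\cE''$.
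\end{proof}

Now suppose that a connected component $H$ of $G_u$ is a tree, and fix a full representation $Q$. For an edge $e$ of $H$, the numbers $q_{e,C}$ form a probability distribution. Put $p_e(Z)=\sum_{C\supseteq Z}q_{e,C}$. If all edges of $G_u$ inside a set $T$ belong to $H$, then \eqref{eq:cT} gives
\begin{equation}
\label{eq:integer}
\sum_{e\in H,\ e\subseteq T}p_e(T\setminus e)=c_T(u)\in\ZZ .
\end{equation}
A variable $z\in N\setminus e$ is \emph{free} at $e$ if $0<p_e(z)<1$. Otherwise it is \emph{fixed} at $e$, and then $p_e(Zz)=p_e(Z)p_e(z)$ for all $Z$. These notions depend only on $\cE_u$.

\begin{lemma}
\label{lem:link}
Let $e=ab$ be an edge of $H$.
\begin{enumerate}
\item[(a)] If $z$ is free at $e$, then $az$ or $bz$ is an edge of $H$.
\item[(b)] Let $g=bc$ be another edge of $H$. Then $c$ is free at $e$ if and only if $a$ is free at $g$. In this case we call $e$ and $g$ \emph{linked}.
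\item[(c)] If $e$ and $g=bc$ are linked and $z\notin abc$ is fixed at both, then $p_e(z)=p_g(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If neither $az$ nor $bz$ is an edge, then \eqref{eq:integer} with $T=abz$ shows that $p_e(z)$ is an integer. This proves (a). With $T=abc$ we get $p_e(c)+p_g(a)\in\ZZ$, which proves (b).

For (c) take $T=abcz$. Besides $e$ and $g$, this set contains at most one edge $h$, and $h=xz$ for some $x\in abc$. If some $y\in T\setminus h$ were free at $h$, then $xy\in\{e,g\}$ by (a), and $z$ would be free at $xy$ by (b). This is excluded, so $p_h(T\setminus h)\in\{0,1\}$. Whether or not $h$ exists, \eqref{eq:integer} therefore gives
\[
p_e(c)\,p_e(z)+p_g(a)\,p_g(z)\in\ZZ .
\]
If $p_e(z)\ne p_g(z)$, this number equals $p_e(c)$ or $p_g(a)$, and neither is an integer.
\end{proof}

The links define a graph whose vertices are the edges of $H$. We call its connected components \emph{blocks}. A block $K$ is a subtree of $H$, and we write $V(K)$ for its set of variables.

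\begin{lemma}
\label{lem:block}
For each block $K$ there is a set $D_K\subseteq N\setminus V(K)$ with the following property. The linear map $w\mapsto t^{D_K}w^{V(K)}$ fixes the elements of $\cE_u$ whose edge is in $K$, and sends the other elements of $\cE_u$ to $0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:link}(a) and (b), a variable $z\notin V(K)$ is fixed at every $e\in K$. By (c), the value $p_e(z)$ is the same for all $e\in K$. Let $D_K$ be the set of those $z$ for which it is $1$. Then $C\setminus V(K)=D_K$ whenever $s^et^C\in\cE_u$ and $e\in K$, so these imsets are fixed by the map. The others are sent to $0$, because the only edges of $G_u$ inside $V(K)$ are those of $K$.
\end{proof}

\begin{theorem}
\label{thm:decomposition}
Every non-zero structural imset is a sum of indecomposable ones, in such a way that its face is the direct sum of their faces. If $u$ is indecomposable of degree $k$, then one of the following holds.
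\begin{enumerate}
\item[(1)] $u$ involves at most $k$ variables.
\item[(2)] $u$ involves $k+1$ variables, and $G_u$ is a tree on them consisting of a single block.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows by induction on the degree. Let $u$ be indecomposable and let $z$ be a variable outside $G_u$. Partition $\cE_u$ according to whether the conditioning set contains $z$. The two parts are supported on $\{S\mid z\in S\}$ and $\{S\mid z\notin S\}$, respectively. By Lemma \ref{lem:split} one part is empty. Hence $u$ involves exactly the vertices of $G_u$.

If no component of $G_u$ is a tree, each component has at least as many edges as vertices, and (1) holds. Otherwise take a block $K$ of a tree component, and partition $\cE_u$ according to whether the edge is in $K$. By Lemma \ref{lem:block}, the spans of the two parts meet only in $0$, and the component of $u$ in the first is the integer vector $t^{D_K}u^{V(K)}$. By Lemma \ref{lem:split} the second part is empty. So $K=G_u$, and (2) holds.
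\end{proof}

We now identify the largest faces of each degree.

\begin{theorem}
\label{thm:bounds}
Let $u$ be a structural imset of degree $k\ge1$. Then
\[
\dim F_u\le2^k-1,\qquad |\cE_u|\le k2^{k-1}.
\]
In each inequality, equality holds if and only if $u=\ut{a}{B}{D}$ for some $a,B,D$ with $|B|=k$.
\end{theorem}

\begin{proof}
The imsets $\ut{a}{B}{D}$ have degree $|B|$ and attain both bounds by Proposition \ref{prop:semi}. Both bounds are strictly superadditive in $k$, so we may assume that $u$ is indecomposable. In case (1) of Theorem \ref{thm:decomposition} we have $\dim F_u\le2^k-k-1$ and $|\cE_u|\le k2^{k-2}$, and both inequalities are strict. Assume case (2).

Each of the $k$ edges carries at most $2^{k-1}$ elements of $\cE_u$, which gives the second bound. If equality holds, then at a leaf edge all the other $k-1$ vertices are free. By Lemma \ref{lem:link}(a), $G_u$ is then a star.

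For the first bound, take $w\ne0$ in the span of $\cE_u$, and let $T$ be an inclusion-minimal set with $c_T(w)\neq0$. Then $w^T\ne0$, while $w^{T'}=0$ for every proper subset $T'$ of $T$. The graph of the structural imset $u^T$ is the forest formed by the edges of $G_u$ inside $T$. The marginal of a full representation of $u$ shows that $w^T$ is in the span of $\cE_{u^T}$. Lemma \ref{lem:block}, applied to $u^T$, gives
\[
w^T=\sum_K t^{D_K}w^{V(K)},
\]
where $K$ runs over the blocks of $u^T$. Hence $T=V(K)$ for some $K$. It follows that an element $w$ of the span of $\cE_u$ is determined by the numbers $c_T(w)$, where $T$ runs over the vertex sets of subtrees of $G_u$ with at least one edge. There are at most $2^k-1$ such subtrees. If there are exactly that many, any two edges are adjacent, and again $G_u$ is a star.

Suppose that either bound is attained, and let $G_u$ have center $a$ and leaves $B$. Then $\cE_u\subseteq\cE_{\tri{a}{B}{D}}$ for some $D$. Comparing dimensions or cardinalities, we see from Proposition \ref{prop:semi} that these sets are equal. Write $u=s_at^Dg$. A full representation of $u$ is a flow that is positive on every arc of $\cP(B)$. For $0\le\ell<k$, the total flow leaving the sets of size $\ell$ is the integer $\sum_{|S|>\ell}g(S)$. These $k$ positive integers add up to $k$, so each equals $1$. If $S\ne\emptyset,B$, there are other sets of the same size, so the inflow and the outflow at $S$ both lie strictly between $0$ and $1$. Their difference $g(S)$ is an integer, hence $0$. Therefore $g=t^B-1$ and $u=\ut{a}{B}{D}$.
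\end{proof}

\begin{corollary}
\label{cor:m}
Every $k$ by $m$ relation satisfies $m\le k(2^{k-1}-1)$. The bound is attained for every $k\ge2$, provided that $|N|\ge k+1$.
\end{corollary}

\begin{proof}
All $k+m$ terms of \eqref{eq:relation} lie in $\cE_u$, where $u=u_1+\dots+u_k$ has degree $k$. For sharpness, each ordering $b_1,\dots,b_k$ of a $k$-element set $B$ gives a representation
\[
\ut{a}{B}{\emptyset}=\sum_{i=1}^k\ut{a}{b_i}{b_1\cdots b_{i-1}} .
\]
In the average over all orderings, each of the $k2^{k-1}$ elements of $\cE_{\tri{a}{B}{\emptyset}}$ has a coefficient in $(0,1/k]$. Equate one of the representations with the average and cancel.
\end{proof}

\section{Results on imsets whose graph is a tree}
\label{sec:trees}

Let $u$ be as in case (2) of Theorem \ref{thm:decomposition}. If $G_u$ is a star, the representations of $u$ are flows. Suppose that it is not, and choose an edge $f$ neither of whose ends is a leaf. Delete $f$ from the graph of links, and let $K_1,\dots,K_r$ be the resulting components. Edges on opposite sides of $f$ are not adjacent, so $r\ge2$. Since $G_u$ is a single block, each $K_i\cup\{f\}$ is a subtree. Let $Y_i=V(K_i)\setminus f$.

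\begin{lemma}
\label{lem:glue}
There are sets $D_i\subseteq N\setminus fY_i$ such that the maps $\Pi_iw=t^{D_i}w^{fY_i}$ satisfy
\begin{align}
\Pi_iw&=\sum_{e\in K_i}s^eR_e+s^ft^{D_i}R_f^{Y_i},\label{eq:glue1}\\
w-\sum_i\Pi_iw&=s^f\Big(R_f-\sum_it^{D_i}R_f^{Y_i}\Big)\label{eq:glue2}
\end{align}
for every real linear combination $w=\sum_es^eR_e$ of elements of $\cE_u$, grouped by edges.
\end{lemma}

\begin{proof}
An edge of $K_i$ is linked only to edges of $K_i\cup\{f\}$. Thus every $z\notin fY_i$ is fixed at all edges $e$ of $K_i$, and $p_e(z)$ is constant on $K_i$ by Lemma \ref{lem:link}(c). Let $D_i$ be the set of those $z$ for which the constant is $1$. Then $\Pi_i$ fixes the elements of $\cE_u$ whose edge is in $K_i$. The only other edge of $G_u$ inside $fY_i$ is $f$. This gives \eqref{eq:glue1}, and summing over $i$ gives \eqref{eq:glue2}.
\end{proof}

We first apply this to relations. Regard the two sides of \eqref{eq:relation} as representations $P$ and $Q$ of one vector. Call the relation \emph{reducible} if that vector has a sequence of representations $P=P^{(0)},P^{(1)},\dots,P^{(r)}=Q$ such that
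\begin{itemize}
\item each step changes the representation, but leaves some positive coefficient unchanged;
\item all $P^{(i)}$ are integral if $P$ and $Q$ are.
\end{itemize}
A reducible relation is not minimal, because cancelling in the first step gives a relation whose left side is a proper subset of $U$.

Call \eqref{eq:relation} a \emph{star relation} if its terms lie in some $\cE_{\tri{a}{B}{D}}$ with $|B|=k$, and each edge $ab$, $b\in B$, occurs exactly once on the left.

\begin{proposition}
\label{prop:star}
A $k$ by $m$ relation that involves more than $k$ variables is reducible or is a star relation.
\end{proposition}

\begin{proof}
Let $u=u_1+\dots+u_k$. If $u=u'+u''$ is a decomposition, then both $\cE_{u'}$ and $\cE_{u''}$ meet $U$. The relation splits into two relations with disjoint sets of terms. Applying one after the other shows that it is reducible. Otherwise we are in case (2) of Theorem \ref{thm:decomposition}. If $G_u$ is a star, we have a star relation.

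In the remaining case we apply Lemma \ref{lem:glue} to $R=Q-P$ and $w=0$. Let step $i$ add $R_e$ on each edge $e\in K_i$ and add $t^{D_i}R_f^{Y_i}$ on $f$. By \eqref{eq:glue1}, each step preserves the represented vector. By \eqref{eq:glue2}, the $r$ steps together lead from $P$ to $Q$. They are integral if $P$ and $Q$ are. Step $i$ is non-trivial, since $P_e\neq Q_e$ for every edge $e$. It leaves unchanged the positive coefficients on the edges of $K_j$, $j\ne i$.

It remains to order the steps so that the coefficients on $f$ stay non-negative. Write $P_f=\alpha t^C$ and $X_i=D_i\cup(C\cap Y_i)$. Step $i$ adds
\[
t^{D_i}Q_f^{Y_i}-\alpha t^{X_i}
\]
on $f$. The coefficients of $Q_f$ sum to $\alpha$, so this polynomial has a non-positive coefficient at $X_i$. Its other non-zero coefficients are positive and sit at sets $D_iY$ with $Y\subseteq Y_i$ and $Y\neq C\cap Y_i$. In Hamming distance, these sets are strictly farther from $C$ than $X_i$ is. Perform the steps in order of non-decreasing distance from $X_i$ to $C$. Then, for any set $X$, all the steps that raise the coefficient at $X$ come before all those that lower it. This coefficient is non-negative at the start and at the end, hence throughout.
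\end{proof}

The second application is an integrality property, needed in Section \ref{sec:markov}.

\begin{proposition}
\label{prop:integral}
Let $u$ be a non-zero structural imset such that $G_u$ is a forest. Then every representation of $u$ is a convex combination of integral representations. In particular, $u$ is combinatorial.
\end{proposition}

\begin{proof}
We use induction on the degree. If $u$ is decomposable, apply the induction hypothesis to the two summands. Otherwise case (2) of Theorem \ref{thm:decomposition} holds, since a forest has more vertices than edges. If $G_u$ is a star, the claim is the integrality of flow polytopes. So we may use Lemma \ref{lem:glue}.

Let $Q$ be a representation of $u$. Each $\Pi_iu$ is a structural imset whose graph is the smaller tree $K_i\cup\{f\}$, and \eqref{eq:glue1} with $R=Q$ is a representation of it. By induction, this representation is the mean of a random integral one. The component of the latter on $f$ is a single monomial $t^{X_i}$, where $X_i$ is a random set. Put
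\[
\Xi=Q_f-\sum_it^{D_i}Q_f^{Y_i}=Q_f-\sum_i\mathrm{E}\,t^{X_i}.
\]
By \eqref{eq:glue2}, $s^f\Xi=u-\sum_i\Pi_iu$, so $\Xi$ is integral. The numbers $x_{i,X}=\Pr(X_i=X)$ satisfy
\[
x_{i,X}\ge0,\qquad\sum_Xx_{i,X}=1,\qquad\sum_ix_{i,X}\ge-\Xi(X).
\]
The matrix of the last two families of constraints is the incidence matrix of a bipartite graph, which is totally unimodular. Hence $(x_{i,X})$ is a convex combination of $0$--$1$ solutions. In other words, $X_1,\dots,X_r$ have a joint distribution, with the given marginal distributions, under which $\Xi+\sum_it^{X_i}$ always has non-negative coefficients.

Draw $X_1,\dots,X_r$ from this distribution. For each $i$, draw the rest of the integral representation of $\Pi_iu$ from its conditional distribution given $X_i$. Use its components on the edges of $K_i$, and use $\Xi+\sum_it^{X_i}$ on $f$. The result is an integral representation of $\sum_i\Pi_iu+s^f\Xi=u$, and its mean is $Q$.
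\end{proof}

\section{Minimal relations among imsets}
\label{sec:minimal}

Let $k\ge3$, and read indices and intervals cyclically in $\ZZ_k$. We call a permutation $\pi$ of $\ZZ_k$ \emph{admissible} if
\[
\pi(I)\not\subseteq I\cup\{j\}\quad\text{for every interval } I=\{i,\dots,j-1\}\text{ with }1\le|I|\le k-2 .
\]
The case $|I|=1$ says that $\pi(i)\ne i,i+1$.

Let $B=\{b_i\mid i\in\ZZ_k\}$ be a set of $k$ variables, and let $\pi$ be any permutation without fixed points. There are unique sets $S_i,T_i\subseteq B$ such that
\begin{equation}
\label{eq:ST}
T_i=S_ib_i=S_{i+1}b_{\pi(i)},\qquad b_i\notin S_i,\quad b_{\pi(i)}\notin S_{i+1}.
\end{equation}
Explicitly, $b_{\pi(j)}\in S_i$ if and only if $i\in\{\pi(j)+1,\dots,j\}$. For $a\notin B$ and $D\subseteq N\setminus aB$ we have
\begin{equation}
\label{eq:pi}
\sum_{i\in\ZZ_k}\ut{a}{b_i}{S_iD}=\sum_{i\in\ZZ_k}\ut{a}{b_{\pi(i)}}{S_{i+1}D},
\end{equation}
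because both sides equal $s_at^D\sum_i(t^{T_i}-t^{S_i})$. The permutation $\pi(i)=i-1$ is admissible for every $k$. It gives $S_i=\{b_{i-1}\}$, and \eqref{eq:pi} is then the cyclic relation used by Studen\'y \cite{studeny92} to show that conditional independence has no finite axiomatization.

\begin{lemma}
\label{lem:chord}
A permutation $\pi$ without fixed points is admissible if and only if $S_i\subseteq T_j$ holds only for $j\in\{i-1,i\}$.
\end{lemma}

\begin{proof}
Let $j\ne i$ and $I=\{i,\dots,j-1\}$. By \eqref{eq:ST}, the indicator vectors satisfy
\[
1_{T_j}-1_{S_i}=\sum_{l\in I\cup\{j\}}1_{b_l}-\sum_{l\in\pi(I)}1_{b_l}.
\]
So $S_i\subseteq T_j$ if and only if $\pi(I)\subseteq I\cup\{j\}$. Finally, $j\ne i-1$ means $|I|\le k-2$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:minimal}
Let $k\ge3$. For a $k$ by $m$ relation the following are equivalent.
\begin{enumerate}
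\item[(1)] It is minimal and involves more than $k$ variables.
\item[(2)] It is a positive multiple of \eqref{eq:pi}, for an admissible permutation $\pi$ and some choice of $a$, the $b_i$ and $D$.
\end{enumerate}
Such a relation has $m=k$, has equal coefficients, and involves exactly $k+1$ variables. Up to a multiple, it is the only relation with its left side.
\end{theorem}

\begin{proof}
Let $\pi$ be admissible. By Lemma \ref{lem:chord}, the set $S_i$ determines the pair $\{i-1,i\}$, and $T_j$ determines the pair $\{j,j+1\}$. Since $k\ge3$, the sets $S_i$ are distinct, and so are the sets $T_j$. Thus \eqref{eq:pi} is the relation given by the cycle
\begin{equation}
\label{eq:cycle}
\cdots\to T_i\to S_i\to T_{i-1}\to S_{i-1}\to\cdots
\end{equation}
of length $2k$. It involves the $k+1$ variables of $aB$.

Consider any relation whose left side is contained in that of \eqref{eq:pi}. By Proposition \ref{prop:semi} its terms lie in $\cE_{\tri{a}{B}{D}}$, so it is a circulation. Take a directed cycle of this circulation. All downward arcs go from sets of one size $\ell+1$ to sets of size $\ell$. Hence the cycle stays among the sets of these two sizes and alternates between downward and upward arcs. After $T_i\to S_i$ it moves up to some $T_j\supseteq S_i$, and $j\ne i$ because the two sides have no common term. By Lemma \ref{lem:chord}, $j=i-1$. So every directed cycle is \eqref{eq:cycle}, and the relation is a multiple of \eqref{eq:pi}. This proves that (2) implies (1), and it proves the uniqueness statement.

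Now assume (1). By Proposition \ref{prop:star} we have a star relation. Take a directed cycle of its circulation. By minimality, the cycle contains all $k$ downward arcs. No two of these are consecutive, since they would form a side of \eqref{eq:22}. The cycle has as many upward as downward arcs, so the two kinds alternate.

Label the vertices of the cycle as in \eqref{eq:cycle}, and write $T_i=S_ib_i$. The $b_i$ are distinct by the definition of a star relation. Each $b_l$ is removed exactly once along the cycle, so it is also added exactly once. Hence $T_i=S_{i+1}b_{\pi(i)}$ defines a permutation $\pi$. It has no fixed points, because $S_{i+1}\neq S_i$. Thus \eqref{eq:ST} holds. If $S_i\subseteq T_j$ for some $j\ne i-1,i$, then
\[
T_j\to S_j\to T_{j-1}\to\dots\to T_i\to S_i\to T_j
\]
is a cycle of the Hasse diagram whose downward arcs form a proper subset of the left side. This contradicts minimality. So $\pi$ is admissible by Lemma \ref{lem:chord}. Our relation has the same left side as \eqref{eq:pi}, and by uniqueness it is a multiple of \eqref{eq:pi}.
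\end{proof}

\begin{remark}
\label{rem:small}
Theorems 6.2 and 6.3 of \cite{kstt} are recovered as follows. Corollary \ref{cor:m} excludes $k=1$. A relation with $k=2$ is therefore minimal, and it involves at least three variables. By Proposition \ref{prop:star} it is a circulation on a square, that is, a multiple of \eqref{eq:22}.

In a relation over three variables, both sides have the same weight on each edge and on each level. So an edge that occurs has its two imsets on opposite sides, and the left side contains imsets of both levels, with different edges. Such a pair is a side of \eqref{eq:22}. Hence a minimal relation with $k=3$ involves more than three variables. It is given by $\pi(i)=i-1$, the only admissible permutation of $\ZZ_3$.
\end{remark}

For fixed $k$, the family \eqref{eq:pi} accounts for almost all minimal left sides.

\begin{corollary}
\label{cor:count}
Fix $k\ge3$, let $n=|N|$, and let $\nu_k\ge1$ be the number of admissible permutations of $\ZZ_k$. The number of minimal left sides of size $k$ that involve more than $k$ variables is
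\[
(k+1)(k-1)!\,\nu_k\binom{n}{k+1}2^{n-k-1}.
\]
The number of the other minimal left sides of size $k$ is $O(n^k2^n)$.
\end{corollary}

\begin{proof}
There are $(k+1)\binom{n}{k+1}2^{n-k-1}$ choices of $a,B,D$, and $k!\,\nu_k$ choices of a numbering of $B$ and of $\pi$. A left side determines $a,B,D$ and the cycle \eqref{eq:cycle}, so it arises from exactly $k$ choices. The other left sides are liftings of left sides over at most $k$ variables.
\end{proof}

\begin{remark}
Minimal relations on $k$ variables exist for every $k\ge4$. An example over $N=\ZZ_k$ is
\[
\sum_{i}\ut{i}{i+1}{i+2}=\sum_i\ut{i}{i+1}{i-1}.
\]
The same cyclic pattern occurs in the work of Sullivant \cite{sullivant} on Gaussian variables. The identity holds because the differences $s_is_{i+1}s_{i+2}-s_{i-1}s_is_{i+1}$ sum to $0$. To see minimality, let a relation have its left side $U'$ within $\{\ut{i}{i+1}{i+2}\}_i$, and let $U'$ contain the $i$th of these imsets. The right side then has a term of level $1$ on the edge $\{i,i+1\}$. Comparing values on three-element sets shows that this term is $\ut{i}{i+1}{i-1}$ and that $U'$ contains the $(i-1)$st imset.
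\end{remark}

For $k=4$ we can complete the list. The identities \eqref{eq:q1}--\eqref{eq:q4} below are known from the study of four variables (see \cite{hemmecke,boege}). The new assertion is that the list is complete for every $N$. We abbreviate $\ut{a}{b}{C}$ to $[ab|C]$.

\begin{theorem}
\label{thm:four}
Up to renaming of variables, lifting and positive multiples, the minimal relations with $k=4$ are the two relations \eqref{eq:pi} with $\pi(i)=i-1$ and $\pi(i)=i-2$, and
\begin{align}
[ab|c]+[bc|d]+[cd|a]+[ad|b]&=[ab|d]+[bc|a]+[cd|b]+[ad|c],\label{eq:q1}\\
[ab|cd]+[bc|\emptyset]+[cd|ab]+[ad|\emptyset]&=[ab|\emptyset]+[bc|ad]+[cd|\emptyset]+[ad|bc],\label{eq:q2}\\
[ab|\emptyset]+[ab|cd]+[cd|a]+[cd|b]&=[ab|c]+[ab|d]+[cd|\emptyset]+[cd|ab],\label{eq:q3}\\
[ab|cd]+[bc|\emptyset]+[cd|a]+[ad|b]&=[ab|d]+[bc|a]+[cd|\emptyset]+[ad|bc].\label{eq:q4}
\end{align}
\end{theorem}

\begin{proof}
On $\ZZ_4$, the condition $\pi(i)\ne i,i+1$ leaves only the two stated permutations, and both are admissible. By Theorem \ref{thm:minimal} and Remark \ref{rem:small}, it remains to treat $N=abcd$.

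The four identities are checked by substituting $t_i=1+s_i$. In each of them the right side is a renaming of the left side. No left side contains a side of \eqref{eq:22} or has three distinct edges at one vertex. By Remark \ref{rem:small}, all these sides are minimal. Under renaming they give $6+6+6+24=42$ sets.

A set of elementary imsets is a \emph{semi-graphoid} if, whenever it contains one side of \eqref{eq:22}, it contains the other. By the table in Section 2 of Hemmecke et al.\ \cite{hemmecke}, exactly $78+30+6=114$ semi-graphoids over four variables have four elements and are not the set of extreme rays of a face. Every minimal left side of size four is one of them. So is every set formed by one of the $8$ sides of the relations \eqref{eq:pi} with $k=3$, together with one of the $9$ other imsets of level $1$. Two of these $8$ sides share at most one element, so this gives $72$ distinct sets, none of them minimal. As $114-72=42$, there are no further minimal left sides.

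Finally we show that each left side determines its relation. Let $U$ and $U'$ be the two sides of one of the four identities, and let $u$ be its common value. We claim that $\cE_u=U\cup U'$. For \eqref{eq:q1}--\eqref{eq:q3}, only eight elementary imsets have both an edge and a level occurring in $U$. For \eqref{eq:q4}, each of the edges $ab,bc,cd,ad$ has weight $1$, and $c_{bcd}(u)=0$, $c_{abd}(u)=2$. By \eqref{eq:cT} this leaves two conditioning sets on each edge. So any relation with left side $U$ has its right side in $U'$. Subtract from it the largest multiple of the listed identity that keeps all coefficients non-negative. A non-zero remainder would contradict the minimality of $U$ or of $U'$.
\end{proof}

\section{Some results on Markov basis and Hilbert basis for imsets}
\label{sec:markov}

A \emph{move} is a relation with integer coefficients, and its degree is the degree of its common value. The \emph{fiber} of a combinatorial imset $w$ is the set of its integral representations. A \emph{Markov basis} is a set of moves that connects every fiber, where a move may be applied in either direction. We use the standard description of minimal Markov bases (Takemura and Aoki \cite{takemura}). Divide the fiber of $w$ into classes that are connected by moves of degree less than $\deg w$. Then the elements of a minimal Markov basis with common value $w$ form a spanning tree on these classes.

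The next theorem reduces each degree to a fixed number of variables. Develin and Sullivant \cite{develin} gave a reduction of this kind for binary graph models.

\begin{theorem}
\label{thm:markov}
Consider a minimal Markov basis for the elementary imsets over $N$, and let $n=|N|$.
\begin{enumerate}
\item[(1)] An element with $k$ distinct terms on one side either involves at most $k$ variables, or is a star relation with unit coefficients, given by a cycle of length $2k$. In particular, an element of degree $d$ involves at most $d+1$ variables.
\item[(2)] For $d\ge2$, the number of elements of degree $d$ is
\[
\sum_{r=3}^{d+1}\gamma_{d,r}\binom nr2^{n-r},
\]
where the integers $\gamma_{d,r}\ge0$ do not depend on $n$, and $\gamma_{d,d+1}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two sides of a reducible move are connected by moves of smaller degree, so such a move is not in the basis. By Proposition \ref{prop:star}, an element that involves more than $k$ variables is a star relation. Its integral circulation is a sum of directed cycles with unit coefficients. If there were two or more summands, applying them in turn would connect the two sides by moves of smaller degree. This proves (1).

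Each non-zero combinatorial imset is, in a unique way, the lifting by some $D\subseteq N\setminus V$ of an imset that involves all the variables of a set $V$. Lifting preserves the fiber and its classes. Let $\gamma_{d,r}$ be the number of elements of degree $d$, in a minimal Markov basis over $r$ variables, that involve all $r$ variables. There are no relations for $r\le2$, so the formula follows from (1). Take \eqref{eq:22} if $d=2$, and \eqref{eq:pi} with $k=d$ and admissible $\pi$ if $d\ge3$. This relation is minimal and is determined by its left side. So its fiber consists of its two sides, which have no common term. Hence $\gamma_{d,d+1}>0$.
\end{proof}

For example, the computation for $|N|=5$ reported in \cite[Section 7]{kstt} determines the part of degree at most four of a minimal Markov basis for every $N$.

The \emph{Hilbert basis} of $\cK^*(N)$ consists of the non-zero structural imsets that are not sums of two non-zero structural imsets. Every structural imset is combinatorial when $|N|\le4$, whereas for $|N|=5$ there is one of degree $8$ that is not (see \cite[Sections 1 and 4]{hemmecke}).

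\begin{theorem}
\label{thm:hilbert}
An element of degree $k\ge2$ of the Hilbert basis of $\cK^*(N)$ involves at most $k$ variables. Consequently, for every $N$, each structural imset of degree at most four is combinatorial.
\end{theorem}

\begin{proof}
Such an element is indecomposable and is not combinatorial. By Proposition \ref{prop:integral} its graph is not a tree, so case (1) of Theorem \ref{thm:decomposition} holds. If $k\le4$, it would be the lifting of a structural imset over at most four variables, and would therefore be combinatorial. So the Hilbert basis has no elements of degree $2$, $3$ or $4$.
\end{proof}

\end{document}
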